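# Multifold Double Cross Validation and the Limits of Counting Factors in Smooth Nonparametric Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the number of factors can be estimated if $p$ variables depend on the factors through unknown conditional distributions. The $n$ observations are i.i.d., and the factors, which are bounded in number, have a density bounded above and below on a cube. The conditional distribution functions are twice differentiable in the factors, every factor has strength of order $\lambda$, and no single variable dominates. No moments are assumed.

Let $n\to\infty$, and require consistency uniformly under every fixed bound on the regularity constants. If the variables are weakly dependent given the factors, in the sense of a concentration inequality, this is possible if and only if $\lambda\to\infty$ and $n\lambda^2/p\to\infty$. If they are conditionally independent, it is possible if and only if $p\to\infty$, $n\lambda^2/p\to\infty$, and $n\lambda^k\to\infty$ for every $k$. Nonlinear factors can therefore be counted even when their total signal tends to zero. Both limits are attained by a multifold form of double cross validation. They follow from finite-sample upper and lower bounds that agree up to an exponent.

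## 1. Introduction

A factor model attributes the comovement of many variables to a few latent quantities, and the first question in applying it is how many there are. Standard answers measure the dimension of a linear space. When the variables respond nonlinearly, that dimension is not the number of latent quantities. One factor entering through $f,f^2,f^3$ is counted three times, while a factor that moves only volatilities is not counted at all.

For linear models, the available methods include information criteria (Bai and Ng, 2002), eigenvalue gaps (Onatski, 2010) and cross validation (Owen and Perry, 2009). Zeng, Xia and Zhang (2019) introduced double cross validation (DCV), which holds out observations to estimate the loadings and then holds out variables to estimate the factors. They studied its consistency for strong linear factors, with weak signals, heteroskedasticity and heavy tails as their motivation. Later work treats linear quantile structures (Chen, Dolado and Gonzalo, 2021) and strong linear factors without moment conditions (Cen, Yan and Cho, 2026). In the linear Gaussian model, the detection limit for the factor strength is of order $\sqrt{p/n}$ (Baik, Ben Arous and Péché, 2005; Onatski, Moreira and Hallin, 2013).

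Less is known without linearity, although the question is an old one in psychometrics (Stout, 1990). Feng (2023) and Whiteley, Gray and Rubin-Delanchy (2022) recover nonlinear latent structure from pervasive factors. Little, Maggioni and Rosasco (2017) estimate dimension by local singular value decompositions when the noise is small relative to the local geometry. Kim and Zhou (2026) count nonlinear factors from pairwise dependence, under restrictions on which factors affect which variables. In fixed dimension, Gassiat, Le Corff and Lehéricy (2022) show that independence between blocks of additive errors permits deconvolution with an unknown error law. To our knowledge, the signal needed to count factors in a high-dimensional nonparametric model has not been determined.

We determine it for i.i.d. observations, compactly supported factors of comparable strength $\lambda$, and smooth conditional distributions in which no variable dominates. The variables may be discrete, heavy tailed, or affected only in scale. Under weak conditional dependence, uniform consistency over every fixed regularity class is possible exactly when $\lambda\gg\max(1,\sqrt{p/n})$. When $p\ge n$, dropping linearity thus costs nothing in the order of the threshold.

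Under conditional independence, the requirement $\lambda\to\infty$ is replaced by $p\to\infty$ and $\lambda\ge n^{-o(1)}$. This range includes models in which an observation carries asymptotically no information about its own factor. Holding out variables is what makes the count possible there. With a growing number of folds of variables, it removes the noise from polynomials of growing degree, without any knowledge of the noise law.

Several ingredients have earlier sources. We read the dimension from a correlation integral (Grassberger and Procaccia, 1983) and delete diagonals before computing eigenvectors, as in Cai et al. (2021). Products of independent measurements are used to estimate latent moments by Tian, Kong and Valiant (2017). The closest result in structure is that of Doss et al. (2023), who combine principal components and moments to obtain optimal rates for finite Gaussian mixtures. Our lower bounds use moment matching as they do, the second moment method (Perry et al., 2018), and curves through sample points in the spirit of Kim, Rinaldo and Wasserman (2019).

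Section 2 defines the model and Section 3 the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Nonparametric factor model and its strength

Let $x=(x_1,\dots,x_p)^\top$ be observed and $f\in[0,1]^{d_0}$ be latent, where $1\le d_0\le d_{\max}$ and $d_{\max}$ is known. Write
$$F_s(t\mid f)=P(x_s\le t\mid f),\qquad s=1,\dots,p.$$
These unknown functions take the place of the loadings. With $\nabla$ denoting the gradient in $f$, define
$$\mathcal I(f,f_0)=\sum_{s=1}^p\int\nabla F_s(t\mid f)\,\nabla F_s(t\mid f)^\top\,dF_s(t\mid f_0).$$
This matrix is unchanged by strictly increasing transformations of the variables. In a linear model with loading matrix $L$ it plays the role of $L^\top L$; see Section 5. The *strength* $\lambda\in(0,p]$ is the order of its eigenvalues. Strong factors correspond to $\lambda=p$.

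Two indices govern the problem:
$$R_a(\lambda)=\min\Big\{n,\ \frac{n\lambda^2}{p},\ \lambda\Big\},\qquad
R_b(\lambda)=\min\Big\{n,\ \frac{n\lambda^2}{p},\ p,\ \lambda+\frac{\log n}{\log(e+1/\lambda)}\Big\}.$$
The first applies to approximate factor models, whose variables are weakly dependent given $f$. The second applies to strict factor models, whose variables are independent given $f$. We write $R(\cdot)$ for the index of the model under consideration and set $R(0)=0$. In both cases $R(\lambda)\le p$ for $\lambda\le p$.

## 3. Multifold double cross validation for the number of factors

Let $x_{is}$ be variable $s$ in observation $i$. We use the last observation as a reference and pair the others. With $N=\lfloor(n-1)/4\rfloor$, put
$$z_{is}=1\{x_{2i-1,s}\le x_{ns}\}-1\{x_{2i,s}\le x_{ns}\},\qquad i=1,\dots,2N.$$
The first $N$ rows form the training matrix $Z$. The other $N$ rows are held out.

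The first stage learns directions from $Z$. Let $\mathcal O(\cdot)$ set the diagonal of a matrix to zero, and define
$$S=\begin{cases}\mathcal O(Z^\top Z)/N,&p\le N,\\ \mathcal O(ZZ^\top)/N,&p>N.\end{cases}$$
Let $\hat\lambda$ be the largest eigenvalue of $S$, and set
$$m=\big\lfloor R(\hat\lambda)^{1/\kappa}\big\rfloor,\qquad \kappa=80\,d_{\max}.$$
Let $\Phi$ contain the $m$ leading orthonormal eigenvectors of $S$. The $p\times m$ weight matrix, with rows $w_s^\top$, is
$$W=\begin{cases}\Phi/\sqrt{m\hat\lambda},&p\le N,\\ Z^\top\Phi/(\hat\lambda\sqrt{Nm}),&p>N.\end{cases}$$

The second stage holds out variables. Assign each variable independently and uniformly to one of $K=2m^2$ folds $B_1,\dots,B_K$. For a held-out pair $i$, each fold gives its own estimate of the displacement between the two observations:
$$u_{ik}=K\sum_{s\in B_k}w_sz_{is}.$$
The squared length of $u_{ik}$ is inflated by noise. We therefore validate each fold against another and multiply the results:
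$$T_i=\prod_{k=1}^{m^2}\big(1-u_{i,2k-1}^\top u_{i,2k}\big),\qquad \bar T=\frac1N\sum_{i=N+1}^{2N}T_i.$$

Without noise, $T_i$ is appreciable only when the two observations are within a distance of order $m^{-1/2}$, measured on the scale of the factors. This has probability of order $m^{-d_0/2}$. The estimator is accordingly
$$\hat d=\text{the integer nearest to }\ -\frac{2\log\bar T}{\log m}.\tag{1}$$
If $m<2$ or $\bar T\le0$, set $\hat d=1$.

The estimator uses only the ranks within each variable and needs one eigen-decomposition. It does not use $\lambda$ or any regularity constant. Its inputs are $d_{\max}$ and the choice between $R_a$ and $R_b$.

## 4. Consistency of the estimation and its limits

A single number $C\ge2$ bounds the irregularity of the model. From now on $R=R(\lambda)$.

**Assumption 1.** The $n$ copies of $(f,x)$ are i.i.d., and $f$ has a density on $[0,1]^{d_0}$ with values in $[1/C,C]$.

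**Assumption 2.** Each $F_s(t\mid f)$ is twice continuously differentiable in $f$, with gradient and Hessian of norm at most $a_s$ for all $t$ and $f$. Moreover,

1. $\sum_sa_s^2\le C^2\lambda$ and $\max_sa_s^2\le C^2\min(1,\lambda/R)$;
2. $\mathcal I(f,f_0)\succeq(\lambda/C)I_{d_0}$ for all $f$ and $f_0$.

Part 2 says that every direction of the factor space affects the data. It is a local condition, and distinct factor values need not give distinct distributions. The bound on $\max_sa_s^2$ prevents one variable from dominating. It always holds for evenly spread loadings, $a_s^2\le C^2\lambda/p$. In the approximate model it reduces to $a_s\le C$, so sparse loadings are covered there as well.

**Assumption 3.a** (approximate model, $R=R_a$). For all measurable functions $h_s$ with values in intervals of lengths $r_s$, and for all $f$,
$$E\Big[\exp\Big\{\sum_s\big(h_s(x_s)-E[h_s(x_s)\mid f]\big)\Big\}\,\Big|\,f\Big]\le\exp\Big(C\sum_sr_s^2\Big).$$

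**Assumption 3.b** (strict model, $R=R_b$). The variables $x_1,\dots,x_p$ are independent given $f$.

By Hoeffding's lemma, independence implies the inequality in Assumption 3.a. By Hölder's inequality, it also holds if the variables can be divided into at most $C$ groups with conditional independence inside each group. The groups need not be known. This covers, for example, errors that form a finite moving average in an unknown ordering of the variables.

Fix one of Assumptions 3.a and 3.b. Let $\mathcal P_d(\lambda,C)$ be the set of models with $d_0=d$ that satisfy it together with Assumptions 1 and 2.

**Theorem 1.** *There is a constant $A$, depending only on $d_{\max}$, such that the following holds. If $R\ge C^A$, then the estimator (1) satisfies*
$$\max_{1\le d\le d_{\max}}\ \sup_{P\in\mathcal P_d(\lambda,C)}P(\hat d\ne d)\le R^{-1/9}.$$

**Theorem 2.** *Let $d\ge1$ and $p\ge d+1$. There is a constant $A$, depending only on $d$, such that the following holds. If $C\ge(2+R)^A$, then every estimator $\tilde d$, even one that knows $\lambda$ and $C$, satisfies*
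$$\max_{j\in\{d,d+1\}}\ \sup_{P\in\mathcal P_j(\lambda,C)}P(\tilde d\ne j)\ge\frac13.$$

The largest irregularity under which factors can be counted thus lies between two powers of $R$, whenever $R$ is large. No relation between $n$ and $p$ is imposed.

**Corollary 1.** *Fix $d_{\max}\ge2$ and let $n\to\infty$, with $p=p_n\ge d_{\max}$ and $0<\lambda=\lambda_n\le p$. Consider the requirement that an estimator be uniformly consistent over $\bigcup_{d\le d_{\max}}\mathcal P_d(\lambda,C)$ for every fixed $C$.*

*(a) In the approximate model, it can be met if and only if*
$$\lambda\to\infty\quad\text{and}\quad n\lambda^2/p\to\infty.$$

*(b) In the strict model, it can be met if and only if*
$$p\to\infty,\qquad n\lambda^2/p\to\infty,\qquad n\lambda^k\to\infty\ \text{ for every }k\ge1.$$

*Whenever it can be met, the estimator (1) meets it.*

**Remark 1.** Part (b) covers $p=\lfloor\sqrt n\rfloor$ and $\lambda=1/\log n$. Take $x=\mu(f)+e$, with standard Gaussian $e$ and with $\mu$ having Lipschitz constant $O(\sqrt\lambda)$. The Kullback–Leibler divergence between the laws of $x$ at any two factor values is then $O(\lambda)$, which tends to zero. No individual factor value can be learned, even if $\mu$ is known, yet the number of factors can be.

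**Remark 2.** For every $J$, the proof of Theorem 2 gives a one-factor model and a two-factor model in which any $J$ variables have the same joint law. This holds even for $\lambda=p$, with $C$ depending only on $J$. Hence no function of the population covariance matrix, or of marginal laws of a fixed order, identifies $d_0$ over all these classes.

**Remark 3.** Suppose the observations are stationary with $\beta$-mixing coefficients $\beta(h)$. Keeping every $h$-th observation gives a sample within total variation $(n/h)\beta(h)$ of an i.i.d. sample (Yu, 1994). Theorem 1 applies to it with $n$ replaced by $\lfloor n/h\rfloor$ and with this amount added to the error probability.

## 5. Examples

**Location and volatility factors.** Let
$$x_s=\mu_s(f)+e^{\tau_s(f)}\epsilon_s,$$
where the errors are independent of $f$ and have a common normal, Student or Cauchy distribution function $G$. Suppose that $\mu_s$, $\tau_s$ and their first two derivatives are uniformly bounded. With $v=(t-\mu_s)e^{-\tau_s}$,
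$$\nabla F_s(t\mid f)=-G'(v)\big(e^{-\tau_s}\nabla\mu_s+v\nabla\tau_s\big).$$
The functions $(1+|v|)G'(v)$ and $(1+v^2)G''(v)$ are bounded. So $a_s$ can be taken proportional to the largest first or second derivative of $\mu_s$ and $\tau_s$. Since $G'(v)$ and $vG'(v)$ are linearly independent, $\mathcal I(f,f_0)$ lies between constant multiples of
$$\sum_s\big(\nabla\mu_s\nabla\mu_s^\top+\nabla\tau_s\nabla\tau_s^\top\big).$$
In a linear model this is $L^\top L$. A factor is counted once whether it acts on locations, on volatilities, or on both.

**Binary responses.** Let $x_s\in\{0,1\}$, with $P(x_s=1\mid f)=\pi_s(f)$. Then
$$\mathcal I(f,f_0)=\sum_s\big(1-\pi_s(f_0)\big)\nabla\pi_s(f)\nabla\pi_s(f)^\top.$$
Under the assumptions of Section 4, Theorem 1 gives the number of latent traits in an item response model, with no link function and no monotonicity condition.

## 6. Concluding remarks

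Within the smooth models considered here, Corollary 1 gives the exact conditions under which factors can be counted. The condition $n\lambda^2/p\to\infty$ is the cost of learning the directions, and it is already present in linear models. Unknown weak dependence adds the condition $\lambda\to\infty$. Under conditional independence, the additional conditions are only $p\to\infty$ and $\lambda\ge n^{-o(1)}$.

The exponents in Theorems 1 and 2 do not match, and we have not optimized them. In particular, our value of $\kappa$ makes the rule for $m$ useful only in extremely large panels. We make no claim about its performance at ordinary sample sizes. Sharp exponents, a practical choice of $m$, and factors with unbounded support remain open.

## Appendix A. Proofs for the theorems

We prove the theorems first and the supporting lemmas afterwards. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\psi$ the sub-Gaussian norm. The letter $c$ denotes a constant depending at most on the number of factors.

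In the proof of Theorem 1 and in Lemmas 1–4, we work under the hypotheses of that theorem and write $d=d_0$. The notation $a\lesssim b$ means $a\le C^{A'}b$ for an exponent $A'$ depending only on $d_{\max}$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Only finitely many such exponents occur, and $A$ is chosen after them. "With high probability" means outside an event of probability $\lesssim R^{-1/8}$. Note that $N\asymp n$.

Given the reference observation, put
$$g(f)=\big(F_s(x_{ns}\mid f)\big)_{s\le p},\qquad\Delta=\Delta(f,f')=g(f)-g(f'),\qquad\Sigma=E\,\Delta\Delta^\top,$$
where the expectation is over independent $f$ and $f'$. By Assumption 2, both $g$ and its Jacobian $Dg$ are $C\sqrt\lambda$-Lipschitz. We call $f,f'$ *close* if $\|f-f'\|\le C^{-2}$.

Each row $z_i$ equals $\Delta(f_{2i-1},f_{2i})+\xi_i$. Given the reference and the factors, the $\xi_i$ are independent and centered. The inequality in Assumption 3.a, which holds in both models, gives $\|v^\top\xi_i\|_\psi\lesssim\|v\|$ for all $v$. Write $Z=M+\Xi$ for this decomposition of the training matrix. Then $\|M\|\le\|M\|_F\lesssim\sqrt{N\lambda}$.

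We use three standard facts (Vershynin, 2018, Chapters 2, 4 and 8). They follow, respectively, from the triangle inequality for the sub-exponential norm, the net argument with Bernstein's inequality, and Dudley's inequality.

**(F1)** For any random vector $\eta$, we have $\big\|\|\eta\|\big\|_\psi^2\le\sum_j\|\eta_j\|_\psi^2$.

**(F2)** Let the $N\times p$ matrix $\Xi$ have independent centered rows with $\|v^\top\xi_i\|_\psi\le\sigma\|v\|$. For fixed matrices $Q_1\in\mathbb R^{k\times N}$ and $Q_2\in\mathbb R^{p\times k'}$,
$$E\|Q_1\Xi Q_2\|\le c\sigma\|Q_1\|\|Q_2\|\sqrt{k+k'},\qquad E\|\Xi^\top\Xi-E\,\Xi^\top\Xi\|\le c\sigma^2\big(\sqrt{Np}+p\big).$$

**(F3)** Let $U$ be a continuous random map from $[0,1]^d$ to a Euclidean space, with $\big\|\|U(f)-U(f')\|\big\|_\psi\le\sigma\|f-f'\|$. Then $E\sup_{f,f'}\|U(f)-U(f')\|\le c\sigma$.

### A.1. Proof of Theorem 1

Condition on the reference, the training observations with their factors, and the folds. By Lemmas 3 and 4, the following statements hold with high probability. First,
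$$R^{1/(2\kappa)}\le m\le R^{1/(\kappa-1)}.\tag{2}$$
For large $A$, every implicit factor $C^{A'}$ is therefore at most $m^{1/10}$. Second, there is a map $y:[0,1]^d\to\mathbb R^m$ such that $\delta=y(f)-y(f')$ satisfies
$$\sqrt m\,\|\delta\|\lesssim\|f-f'\|\ \text{ for all pairs},\qquad\sqrt m\,\|\delta\|\gtrsim\|f-f'\|\ \text{ for close pairs}.\tag{3}$$
In particular $\|\delta\|\le1/2$. Third, the fold means $\delta_k=K\sum_{s\in B_k}w_s\Delta_s$ satisfy
$$\|\delta_k-\delta\|\le m^{-4}\qquad\text{for all }k,f,f'.\tag{4}$$

Under this conditioning the held-out $T_i$ are i.i.d. We drop the index $i$ and write $f,f'$ for the two factors of the pair.

**Step 1: the noiseless statistic.** Let $T^0=(1-\|\delta\|^2)^{m^2}$. We claim that
$$ET^0\asymp m^{-d/2}.\tag{5}$$
Since $\|\delta\|\le1/2$,
$$\exp(-2m^2\|\delta\|^2)\le T^0\le\exp(-m^2\|\delta\|^2).$$
By (3), there is $r\asymp m^{-1/2}$ such that $m^2\|\delta\|^2\le1$ whenever $\|f-f'\|\le r$. This event has probability $\gtrsim m^{-d/2}$, which proves the lower bound.

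For the upper bound, cover the cube by $\lesssim1$ closed subcubes of diameter at most $C^{-2}$. Fix $f'$ and a subcube, and let $f_*$ minimize $\|y(\cdot)-y(f')\|$ on it. For $f$ in that subcube,
$$\|y(f)-y(f')\|\ge\tfrac12\|y(f)-y(f_*)\|\gtrsim m^{-1/2}\|f-f_*\|.$$
A Gaussian integral bounds the contribution of the subcube by $\lesssim m^{-d/2}$. Summing over the subcubes proves (5).

**Step 2: the effect of noise.** We show that
$$ET=\big(1+O(1/m)\big)ET^0,\qquad ET^2\le3n^{1/4}.\tag{6}$$
Put $\varepsilon_k=\|u_k-\delta\|$. For any two folds $k$ and $l$,
$$\Big|\frac{1-u_k^\top u_l}{1-\|\delta\|^2}-1\Big|\le(1+2\varepsilon_k)(1+2\varepsilon_l)-1.$$
Multiplying over the pairs of folds gives
$$|T/T^0-1|\le\exp\Big(2\sum_{k=1}^K\varepsilon_k\Big)-1.\tag{7}$$
Let $\omega=\|W\|_F^2$ and $\eta_k=u_k-\delta_k$. There are two cases.

*Suppose $\omega\le m^{-12}$.* Given $f$ and $f'$, fact (F1) shows that $\big\|\|\eta_k\|\big\|_\psi\lesssim K\sqrt\omega$. Together with (4), this gives
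$$\Big\|\sum_k\varepsilon_k\Big\|_\psi\lesssim Km^{-4}+K^2\sqrt\omega\lesssim m^{-2}.$$
This norm is therefore at most $1/m$. By (7), $E[(T/T^0-1)^2\mid f,f']=O(m^{-2})$. Since $T^0\le1$, (6) follows.

*Suppose $\omega>m^{-12}$.* If $p>N$, Lemma 3 gives $\omega\lesssim R^{-1/2}$. If $p\le N$ and the model is approximate, it gives $\omega\asymp1/\lambda\le1/R$. Both are incompatible with (2). So the model is strict, $p\le N$, and $\omega\asymp1/\lambda$. It follows that $\lambda\le m^{13}\le R/2$, and the definition of $R_b$ yields
$$\log(e+1/\lambda)\le\frac{2\log n}{R}.\tag{8}$$

Given $f$ and $f'$, the vectors $u_1,\dots,u_K$ are now independent. Since $T$ is affine in each of them,
$$E[T\mid f,f']=\prod_{k=1}^{m^2}\big(1-\delta_{2k-1}^\top\delta_{2k}\big).$$
Apply (7) with $\delta_k$ in place of $u_k$. By (4), this conditional mean is $(1+O(m^{-2}))T^0$, which proves the first part of (6).

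Next, $E[\|\eta_k\|^2\mid f,f']\le V:=K^2\omega\le m^5/\lambda$. For distinct folds $k$ and $l$, independence and $\|\delta_k\|\le1$ give
$$E\big[(1-u_k^\top u_l)^2\mid f,f'\big]\le(1-\delta_k^\top\delta_l)^2+2V+V^2\le(1+2m^{-4})^2(1+V)^2.$$
Hence $ET^2\le3(1+V)^{2m^2}$. For large $m$ we have $\log(1+V)\le m\log(e+1/\lambda)$. By (8) and (2),
$$2m^2\log(1+V)\le\frac{4m^3\log n}{R}\le\frac{\log n}{4}.$$
This completes the proof of (6).

**Step 3: conclusion.** By (2), $m^d\le R^{1/4}\le n^{1/4}$. Chebyshev's inequality, (5) and (6) give
$$P\big(|\bar T-ET|>ET^0/4\big)\lesssim\frac{n^{1/4}m^d}{N}\lesssim n^{-1/2}.$$
Thus $\bar T\asymp m^{-d/2}$ with high probability. The implicit factors are at most $m^{1/10}$, so
$$\Big|-\frac{2\log\bar T}{\log m}-d\Big|\le\frac15,$$
and $\hat d=d$. The total failure probability is $\lesssim R^{-1/8}$, which is at most $R^{-1/9}$ when $A$ is large. ∎

### A.2. Proofs of Theorem 2 and Corollary 1

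It suffices to find a mixture of models in $\mathcal P_d(\lambda,C)$ and a mixture of models in $\mathcal P_{d+1}(\lambda,C)$ whose sample laws are within total variation $1/3$. The two average error probabilities then sum to at least $2/3$.

**The models.** Divide the variables into groups $G_1,\dots,G_{d+1}$, each of size at least $p/(2d+2)$. For $0<\lambda'\le\lambda$ and $v\in[0,1]^{d+1}$, set
$$\gamma_s(v)=\sqrt{\lambda'/p}\,\big(v_j-\tfrac12\big),\qquad s\in G_j.$$
Given $v$, let the $x_s\in\{-1,1\}$ be independent with means $\gamma_s(v)$. Taking $v=f$ gives a model with $d+1$ factors and linear conditional means. Taking $v=(f,\varphi(f_d))$, for a smooth $\varphi:[0,1]\to[0,1]$, gives a model with $d$ factors.

We have $|\gamma_s|\le1/2$, and $F_s(t\mid f)=(1-\gamma_s)/2$ for $t\in[-1,1)$. In either model, therefore,
$$\mathcal I(f,f_0)\succeq\frac1{16}\sum_s\nabla\gamma_s\nabla\gamma_s^\top\succeq\frac{\lambda'}{32(d+1)}I.$$
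We can take $a_s=\sqrt{\lambda/p}\,(1+\|\varphi'\|_\infty+\|\varphi''\|_\infty)$. Since $\lambda\le p$ and $R\le p$, Assumption 2 holds whenever
$$C\ge c\big(\lambda/\lambda'+\|\varphi'\|_\infty+\|\varphi''\|_\infty\big).\tag{9}$$
Both versions of Assumption 3 hold. We now distinguish cases according to the term that attains the minimum in $R$. Unless stated otherwise, $\lambda'=\lambda$ and the factors are uniform.

**Case $R=n$.** Divide $[0,1]$ into $L=6n^2$ equal intervals, and let $U_1,\dots,U_{L+1}$ be independent and uniform on $[0,1]$. On the $j$-th interval let $\varphi=U_j$, except on the last fraction $1/L$ of it, where $\varphi$ passes smoothly to $U_{j+1}$. This can be done with first and second derivatives at most $cL^4$, so (9) holds.

With probability at least $1-n/L-n^2/(2L)\ge2/3$, the $n$ sampled values of $f_d$ fall in flat parts of distinct intervals. Given such factor values, the $n$ values of $\varphi(f_d)$ are i.i.d. uniform. The mixture over $\varphi$ is thus within total variation $1/3$ of the model with $d+1$ factors.

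**Case $R=n\lambda^2/p$.** Take $\varphi\equiv1/2$ and $\lambda'=\lambda/\{c(1+R)\}$ with $c$ large. Then (9) holds and $n\lambda'^2/p\le c^{-2}$. Multiply each $\gamma_s$ by an independent random sign, which does not affect the assumptions.

Let $Q$ be the law of independent fair signs, and let $\bar P$ be either mixture. The groups are independent under $\bar P$. Since $1+t\le e^t$, each group with nonzero means contributes to $1+\chi^2(\bar P,Q)$ a factor at most
$$E\exp\Big(\frac{\lambda'}pH\sum_{s\in G_j}\sigma_s\Big)\le E\exp\Big(\frac{\lambda'^2H^2}{2p}\Big)\le\Big(1-\frac{n\lambda'^2}{16p}\Big)^{-1/2}.$$
Here the $\sigma_s$ are independent signs, and $H=\sum_{i\le n}(v_{ij}-\frac12)(v'_{ij}-\frac12)$ is formed from two independent copies of the factors. The last inequality holds because $Ee^{tH}\le e^{nt^2/32}$ for all $t$.

For large $c$ we obtain $\chi^2(\bar P,Q)\le1/9$. Each mixture is then within total variation $1/6$ of $Q$.

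**Cases $R=p$ and $R=\lambda+\log n/\log(e+1/\lambda)$ in the strict model.** Apply Lemma 5 with an order $J$ chosen below. In the model with $d$ factors, use the function $\varphi$ of that lemma and give $f_d$ the density $q_1$. In the other model, give $(f_d,f_{d+1})$ the density $q_2$. The remaining factors are independent and uniform. Both models belong to their classes once $C$ exceeds a fixed power of $2J$.

Let $\nu$ be the difference between the two laws of $v$. It annihilates all polynomials of degree at most $J$. Let $\Lambda_0$ and $\Lambda_1$ be the densities of one observation with respect to $Q$. Then
$$\|\Lambda_0-\Lambda_1\|_{L^2(Q)}^2=\iint\prod_s\big(1+\gamma_s(v)\gamma_s(v')\big)\,d\nu(v)\,d\nu(v').$$
Expand the product into elementary symmetric polynomials. The term of order $k$ has degree at most $k$ in $v$, and its modulus is at most $\lambda^k/k!$. Therefore
$$\|\Lambda_0-\Lambda_1\|_{L^2(Q)}^2\le4\sum_{J<k\le p}\frac{\lambda^k}{k!}.\tag{10}$$

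If $R=p$, take $J=p$. The two laws then coincide. The same calculation, restricted to any $J$ variables, proves Remark 2.

In the other case take $J=\lceil8(1+R)\rceil$, so that $J\ge e^2(1+\lambda)$. For $k>J$,
$$\lambda^k/k!\le(e\lambda/k)^k\le(e+1/\lambda)^{-k}.$$
The right side of (10) is thus at most $4(e+1/\lambda)^{-J}\le4(en)^{-8}$. The total variation distance for $n$ observations is at most $n(en)^{-4}<1/3$.

**Case $R=\lambda$ in the approximate model.** We show that the model with $d+1$ uniform factors is also an approximate model with factor $f=(v_1,\dots,v_d)$. Assumptions 1 and 2 hold, since the laws of the variables in $G_{d+1}$ do not depend on $f$.

For functions $h_s$ as in Assumption 3.a, let
$$Y=\sum_{s\in G_{d+1}}\big(E[h_s(x_s)\mid v]-Eh_s(x_s)\big).$$
This variable is centered and independent of $f$, and
$$|Y|\le\sqrt{\lambda/p}\,\sum_sr_s\le\Big(\lambda\sum_sr_s^2\Big)^{1/2}.$$
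Apply Hoeffding's lemma first conditionally on $v$ and then to $Y$. This verifies Assumption 3.a with constant $1/8+\lambda/2\le C$. The same law of the data therefore arises in both classes, and Theorem 2 is proved. ∎

For Corollary 1, Theorem 1 shows that $R\to\infty$ is sufficient. If $R$ stays bounded along a subsequence, Theorem 2 with $d=1$ and a large fixed $C$ rules out uniform consistency. It remains to translate the condition $R\to\infty$. This is immediate for $R_a$. For $R_b$, since $n\to\infty$, its last term diverges exactly when $\log(e+1/\lambda)=o(\log n)$. That is equivalent to $n\lambda^k\to\infty$ for every $k$. ∎

### A.3. Supporting lemmas and their proofs

The first lemma shows that every short displacement has a substantial component in directions of large variance. This is why principal components preserve the dimension, even if the range of $g$ spans all of $\mathbb R^p$.

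**Lemma 1.** *With high probability over the reference observation, all close pairs satisfy*
$$\|\Delta\|\ge\frac{\sqrt\lambda}{2C}\|f-f'\|,\qquad\Delta^\top\Sigma\Delta\gtrsim\lambda\|\Delta\|^2.$$
*On this event $\|\Sigma\|\asymp\lambda$.*

*Proof.* Given the factor $f_n$ of the reference, $Dg(f)^\top Dg(f)$ has mean $\mathcal I(f,f_n)$. Each of its entries is a sum of functions of the $x_{ns}$, with ranges of length at most $2a_s^2$. By the inequality in Assumption 3.a, each entry has variance $\lesssim\sum_sa_s^4\lesssim\lambda^2/R$.

Apply Chebyshev's inequality on a sufficiently fine net of $\lesssim1$ points, and use the Lipschitz bound on $Dg$. Outside an event of probability $\lesssim1/R$,
$$Dg(f)^\top Dg(f)\succeq\frac\lambda{2C}I\qquad\text{for all }f.$$
For a close pair, Taylor's formula then gives
$$\|\Delta\|\ge\sqrt\lambda\,\|f-f'\|\Big(\frac1{\sqrt{2C}}-\frac1{2C}\Big)\ge\frac{\sqrt\lambda}{2C}\|f-f'\|.$$

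Fix a close pair with $f\ne f'$, and define $h(t)=\Delta^\top g(t)/(\sqrt\lambda\,\|\Delta\|)$. The Hessian of $h$ has norm at most $C$, and
$$h(f)-h(f')=\|\Delta\|/\sqrt\lambda\ge\|f-f'\|/(2C).$$
By the mean value theorem, some partial derivative of $h$ has modulus at least $1/(2C\sqrt d)$ at some point. It keeps its sign and at least half this modulus on a subcube of side $r=1/(4C^2d)$ containing that point. Integrating first along the corresponding coordinate, we find that for a random factor $t$,
$$\operatorname{Var}h(t)\ge\frac1C\cdot\frac1{16C^2d}\cdot\frac{r^{d+2}}{12}\gtrsim1.$$
The second claim follows from $\Delta^\top\Sigma\Delta=2\lambda\|\Delta\|^2\operatorname{Var}h(t)$. The last follows because $\operatorname{Tr}\Sigma\lesssim\lambda$. ∎

**Lemma 2.** *Let $S_0=M^\top M/N$ if $p\le N$, and $S_0=MM^\top/N$ otherwise. Conditionally on any reference observation,*
$$E\|M^\top M/N-\Sigma\|+E\|S-S_0\|\lesssim\lambda R^{-1/4}.$$

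*Proof.* The rows of $M$ are i.i.d. with norm $\lesssim\sqrt\lambda$. Hence $E\|M^\top M/N-\Sigma\|_F^2\lesssim\lambda^2/N$, which bounds the first term. For the second, condition on the factors, and recall that $\|\mathcal O(Y)\|\le2\|Y\|$ for any square matrix $Y$.

Suppose $p\le N$. By (F2),
$$E\|M^\top\Xi\|\lesssim\sqrt{N\lambda p},\qquad E\|\Xi^\top\Xi-E\,\Xi^\top\Xi\|\lesssim\sqrt{Np}.$$
The diagonal entries of $M^\top M$ are $\lesssim N\max_sa_s^2\lesssim N\lambda/R$. In the strict model, $E\,\Xi^\top\Xi$ is diagonal and is removed by $\mathcal O$. In the approximate model, its norm is $\lesssim N\le N\lambda/R$. Thus
$$\frac{E\|S-S_0\|}\lambda\lesssim\sqrt{\frac p{N\lambda}}+\sqrt{\frac p{N\lambda^2}}+\frac1R.$$
This is $\lesssim R^{-1/4}$, because $p\le N$ implies $p/(N\lambda)\le\sqrt{p/(N\lambda^2)}\lesssim R^{-1/2}$.

Suppose $p>N$. Then $\lambda^2\ge N\lambda^2/p\gtrsim R$. By (F2), $E\|\Xi M^\top\|\lesssim N\sqrt\lambda$. The diagonal entries of $MM^\top$ are $\lesssim\lambda$.

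The matrix $\mathcal O(\Xi\Xi^\top)$ is four times the average, over all subsets $I$ of the rows, of its $(I,I^c)$ block padded with zeros. That block is $\Xi_I\Xi_{I^c}^\top$, and its two factors are independent. Two applications of (F2) give
$$E\|\mathcal O(\Xi\Xi^\top)\|\lesssim\sqrt N\,E\|\Xi\|\lesssim\sqrt{Np}.$$
Consequently,
$$\frac{E\|S-S_0\|}\lambda\lesssim\frac1{\sqrt\lambda}+\sqrt{\frac p{N\lambda^2}}+\frac1N\lesssim R^{-1/4}.\qquad∎$$

**Lemma 3.** *With high probability over the reference and the training sample, the following hold.*

1. *We have $\hat\lambda\asymp\lambda$, and (2) holds.*
2. *There is a map $y$ satisfying (3) such that $\sup_{f,f'}\|W^\top\Delta-\delta\|\lesssim R^{-1/8}$.*
3. *The number $\omega=\|W\|_F^2$ satisfies $\omega\asymp1/\lambda$ if $p\le N$, and $\omega\lesssim R^{-1/2}$ if $p>N$. In both cases $\sum_s\|w_s\|^2a_s^2\lesssim R^{-1/2}$.*

*Proof.* Work on the event of Lemma 1. By Markov's inequality, we may also assume that both norms in Lemma 2 are at most $\lambda R^{-1/8}$.

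Weyl's inequality gives $\hat\lambda\asymp\|\Sigma\|\asymp\lambda$. For $t\ge1$, both indices satisfy $R(\lambda)\le R(t\lambda)\le t^2R(\lambda)$. Hence $R(\hat\lambda)\asymp R$, and (2) follows when $A$ is large. This proves part 1.

For close pairs, Lemma 1 and the bound on $M^\top M/N-\Sigma$ give
$$\|M\Delta\|\gtrsim\sqrt{N\lambda}\,\|\Delta\|.\tag{11}$$
If $v$ is a unit vector orthogonal to the columns of $\Phi$, Weyl's inequality gives
$$v^\top S_0v\le\frac{\operatorname{Tr}S_0}m+2\|S-S_0\|\lesssim\frac\lambda m.\tag{12}$$

Suppose $p\le N$, and take $y=W^\top g$, so that $W^\top\Delta=\delta$. We have
$$\|M\Delta\|\le\|M\|\,\|\Phi^\top\Delta\|+\|M(I-\Phi\Phi^\top)\|\,\|\Delta\|.$$
By (12), the last term is $\lesssim\sqrt{N\lambda/m}\,\|\Delta\|$. This is at most half the lower bound in (11). Thus $\|\Phi^\top\Delta\|\gtrsim\|\Delta\|$ for close pairs, while $\|\Phi^\top\Delta\|\le\|\Delta\|$ for all pairs. Lemma 1 and the Lipschitz bound on $g$ now give (3).

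Suppose $p>N$, and take $y=\Phi^\top Mg/(\hat\lambda\sqrt{Nm})$. Here (12) gives $\|(I-\Phi\Phi^\top)M\|\lesssim\sqrt{N\lambda/m}$. By (11), $\|\Phi^\top M\Delta\|\gtrsim\sqrt{N\lambda}\,\|\Delta\|$ for close pairs. The reverse bound holds for all pairs, and (3) follows. In this case,
$$\|W^\top\Delta-\delta\|\le\frac{\|\Xi\Delta\|}{\hat\lambda\sqrt{Nm}}.$$
Facts (F1) and (F3), applied to $U(f)=\Xi g(f)$, give $E\sup_{f,f'}\|\Xi\Delta\|\lesssim\sqrt{N\lambda}$. With high probability, the supremum is therefore at most $R^{1/8}\sqrt{N\lambda}$. Since $\lambda^2\gtrsim R$,
$$\sup_{f,f'}\|W^\top\Delta-\delta\|\lesssim R^{1/8}\lambda^{-1/2}\lesssim R^{-1/8}.$$
This proves part 2.

If $p\le N$, then $\omega=1/\hat\lambda$ and $\omega\max_sa_s^2\lesssim1/R$. If $p>N$, the diagonal entries of $ZZ^\top$ are at most $p$, so $\|Z\|^2\le N\hat\lambda+p$. Hence
$$\omega\le\frac1{\hat\lambda}+\frac p{N\hat\lambda^2}\lesssim R^{-1/2}.$$
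Since $a_s\le C$, part 3 follows. ∎

**Lemma 4.** *On the event of Lemma 3, (4) holds with high probability over the folds.*

*Proof.* Let
$$U_k(f)=\sum_s\big(K1\{s\in B_k\}-1\big)w_sg_s(f),$$
so that $U_k(f)-U_k(f')=\delta_k-W^\top\Delta$. The summands are independent and centered, and $|\Delta_s|\le a_s\|f-f'\|$. Hoeffding's lemma, (F1) and Lemma 3 give
$$\big\|\|U_k(f)-U_k(f')\|\big\|_\psi\lesssim K\Big(\sum_s\|w_s\|^2a_s^2\Big)^{1/2}\|f-f'\|\lesssim KR^{-1/4}\|f-f'\|.$$
By (F3), the expected supremum of $\|\delta_k-W^\top\Delta\|$ over $k$, $f$ and $f'$ is $\lesssim K^2R^{-1/4}$. With high probability, the supremum is at most $K^2R^{-1/8}$. Adding the error in part 2 of Lemma 3 and using (2), we obtain
$$\|\delta_k-\delta\|\lesssim m^4R^{-1/8}\le m^{-5}.$$
The implicit factor is at most $m^{1/10}$, which proves (4). ∎

**Lemma 5.** *For every integer $J\ge1$ there are a smooth function $\varphi:[0,1]\to[0,1]$, a density $q_1$ on $[0,1]$, and a density $q_2$ on $[0,1]^2$ with the following properties. The functions $|\varphi'|$, $|\varphi''|$, $q_1$ and $1/q_1$ are bounded by $cJ^{12}$, and $1/2\le q_2\le3/2$. If $t$ has density $q_1$, then $(t,\varphi(t))$ has the same moments as $q_2$ up to degree $J$ in each coordinate.*

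*Proof.* Let $L=288J^6$ and $\varphi(t)=(1-\cos\pi Lt)/2$. The function $q_0=|\varphi'|/L$ is a density. It gives mass $1/L$ to each of the $L$ intervals on which $\varphi$ is monotone, and conditionally on each of them $\varphi(t)$ is uniform. Under $q_0$, the point $(t,\varphi(t))$ can therefore be coupled with a uniform point of the square by moving its first coordinate by at most $1/L$.

Set $q_1=(1-1/L)q_0+1/L$. The bounds on $\varphi$ and $q_1$ hold. For $t$ with density $q_1$ and any smooth $h$ on the square,
$$\Big|Eh(t,\varphi(t))-\iint h\Big|\le\frac{\|\partial_1h\|_\infty+2\|h\|_\infty}L.\tag{13}$$

Let $\ell_0=1,\ell_1,\dots,\ell_J$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|\ell_j|\le\sqrt{2J+1}$. Markov's inequality for polynomials gives $|\ell_j'|\le2J^2\sqrt{2J+1}$. Define
$$q_2(v_1,v_2)=\sum_{j,k=0}^JE\big[\ell_j(t)\ell_k(\varphi(t))\big]\,\ell_j(v_1)\ell_k(v_2).$$
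By orthonormality, $q_2$ has the required moments and integrates to one. Applying (13) to every term with $(j,k)\ne(0,0)$ gives
$$|q_2-1|\le\frac{(J+1)^2(2J+1)^2(2J^2+2)}L\le\frac{144J^6}L=\frac12.$$
So $q_2$ is a density with the stated bounds. ∎
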